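\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hit}{\operatorname{hit}}
\newcommand{\act}{\operatorname{act}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Timing Releases for Non-Progressive Influence Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the continuous-time non-progressive model of Lou, Bhagat, Lakshmanan and Vaswani, the users of an app lapse and are brought back by their friends, and the objective is their total active time. A new release of the app also brings users back. We ask how releases should be spaced when the network is unknown. We compare the long-run active time of a release calendar with that of the best calendar for the network, at an average rate of one release per period. Even spacing can be worse by an arbitrarily large factor, even on undirected networks in which a release reaches every user with the same probability. We determine how much irregularity is needed to repair this. If releases must fall in evenly spaced windows of length $\delta$ periods, the best possible guarantee is exactly $\delta(1-e^{-1/\delta})$. With no restriction it is exactly $1-1/e$. If every gap between releases must be within $\delta$ of the period, it is $(1+o(1))\sqrt{2\delta}$ as $\delta\to0$, and independent gaps cannot achieve this. The upper bounds rest on a construction showing that an undirected network can respond to one release by being active during any prescribed finite union of time intervals.
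\end{abstract}

\section{Introduction}
\label{sec:intro}

Work on influence maximization, beginning with Kempe et al.~\cite{kkt}, mostly asks \emph{whom} to activate. In a progressive model there is little reason to plan \emph{when} to do so, because active nodes stay active and acting early is best. Timing matters once nodes can deactivate.

Lou et al.~\cite{lou} proposed the continuous-time non-progressive (CNP) model for such settings, with total active time as the objective. Their leading example is a mobile app. A lapsed user may return for two reasons: a friend prompts her, or a new version is released. They analyze the first mechanism, and in their experiments they represent outside influence by a source of constant rate. Releases, however, are discrete events, and the publisher chooses their dates. This paper is about that choice.

Suppose that the publisher can afford one release per period on average. The obvious calendar spaces the releases evenly, and it needs no knowledge of the network. The first question is {\sl whether even spacing is always close to optimal}. It is exactly optimal if every release activates every user. In general it has no guarantee at all. A network can echo a release at intervals of one period, so that the echoes of evenly spaced releases fall on top of one another.

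The second question is {\sl how well any calendar can do without knowing the network}. The rates of a CNP network are hard to learn: in the Flickr data of~\cite{lou}, 98\% of the nodes take no action during training. A guarantee that holds for all rates is therefore useful.

Finally, a publisher may want its releases to be predictable, either close to announced dates or separated by nearly equal gaps. What does each of these requirements cost?

We answer all three questions. Our contributions are as follows.
\begin{itemize}
\item We add releases to the CNP model and define the \emph{ratio} of a calendar, which is the fraction of the optimal long-run active time that it obtains in the worst case (Section~\ref{sec:model}).
\item We show that undirected networks can realize any pattern of echoes. This characterizes the ratio of every calendar, up to a factor $1-1/e$, by a quantity that does not mention networks. Every calendar whose gaps come from a fixed countable set has ratio zero (Section~\ref{sec:patterns}).
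\item We prove that the best ratio for releases confined to windows of length $\delta$ is exactly $\delta(1-e^{-1/\delta})$. The case $\delta=1$ gives the unrestricted optimum $1-1/e$ (Section~\ref{sec:dates}).
\item We prove that the best ratio for gaps in $[1-\delta,1+\delta]$ is $(1+o(1))\sqrt{2\delta}$. It is achieved by running slightly fast or slightly slow for long stretches. Independent gaps give only $O(\delta^{2/3})$ (Section~\ref{sec:gaps}).
\item We show that even spacing is near-optimal when users lapse slowly or when releases reach almost everyone (Section~\ref{sec:safe}).
\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:concl} states what remains open. The network construction is in the appendix.

\section{Related Work}
\label{sec:related}

Kempe et al.~\cite{kkt} allow timed interventions in their non-progressive model and obtain a greedy $(1-1/e)$-approximation. Lou et al.~\cite{lou} obtain the same factor for initial seeds in the CNP model, and Golnari et al.~\cite{golnari} do so for a heat conduction model. Salha et al.~\cite{salha} and Tong et al.~\cite{tong} study seeding over time in response to feedback. Nar et al.~\cite{nar} study dynamic treatment policies on networks, with experiments under non-progressive dynamics. All of these methods use the network or observations of it. Our calendars use neither, so our upper bound of $1-1/e$ is due to missing information and needs no complexity assumption. The CNP model is a contact process with heterogeneous rates, and we use its graphical representation and duality, due to Harris~\cite{harris}.

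Even spacing is optimal in many scheduling problems. Hajek~\cite{hajek} and Altman et al.~\cite{altman} prove this for multimodular costs. Nearly even schedules are central to the security games of Kempe et al.~\cite{kst} and the recharging bandits of Immorlica and Kleinberg~\cite{ik}. In those two problems the payoff depends on the gaps between consecutive actions, whereas in a network a release can interact with much earlier ones. The marketing literature compares even and pulsed advertising in aggregate response models~\cite{sasieni,mahajan}. The usual reason for pulsing there is an S-shaped response. In our model returns are always diminishing.

Randomizing a periodic schedule to avoid resonance is an old idea, used in jittered sampling~\cite{cook} and in network probing~\cite{pasta}. Our guarantee for the jittered calendar follows the correlation gap argument~\cite{ccpv,adsy}. Our guarantee for nearly equal gaps is modeled on the planar case of the Loomis--Whitney inequality~\cite{lw}. To our knowledge, the network construction, the characterization of the ratio, and the two optimal trade-offs are new.

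\section{CNP Model with Releases}
\label{sec:model}

\subsection{Model description}

A \emph{network} is a finite directed graph on a node set $V$, with an activation rate $\gamma_{+,u,v}$ on each edge, a deactivation rate $\gamma_{-,v}$ at each node, and a \emph{release probability} $p_v$ at each node. An active node $u$ activates its neighbor $v$ at rate $\gamma_{+,u,v}$ and deactivates at rate $\gamma_{-,u}$. A release \emph{marks} each node $v$ independently with probability $p_v$, and marked nodes become active. The network is \emph{undirected} if $\gamma_{+,u,v}=\gamma_{+,v,u}$ for all $u,v$. It is \emph{uniform} if all $p_v$ are equal.

We take the period as the unit of time. A \emph{calendar} $\Lambda$ is a random locally finite subset of $\R$ whose law is invariant under translations and whose intensity (the expected number of points per unit length) is at most $1$. It is independent of the propagation. A periodic set of density at most $1$ becomes a calendar after a uniformly random shift. The \emph{even calendar} is $U+\Z$, with $U$ uniform on $[0,1]$. It is convenient to record calendars backwards: $s\in\Lambda$ means that there is a release at time $-s$, and we call $s$ its \emph{lag}.

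\subsection{Semantics of the propagation}

A possible world gives every edge and every node an independent Poisson clock on $\R$ with the corresponding rate. A \emph{path} moves forward in time. It may cross an edge when that edge's clock rings, and it may not be at a node when that node's clock rings. A node is active exactly when a path leads to it from a marked node at an earlier release. This is the additivity property of~\cite{harris,lou}.

For $s>0$, let $Y^v_s$ be the set of nodes $x$ with a path from $x$ at time $-s$ to $v$ at time $0$. As $s$ increases, $Y^v_s$ evolves as the CNP process started from $\{v\}$ with the edges reversed. Given the world, a release at lag $s$ makes $v$ active at time $0$ with probability
\[
g_v(s)=1-\prod_{x\in Y^v_s}(1-p_x).
\]
Put $g_v(s)=0$ for $s\le0$. Almost surely $g_v$ is a step function on every bounded interval. Its mean $r_v(s)=\E g_v(s)$ is the \emph{response} of $v$: the probability that $v$ is active $s$ time units after a single release into an inactive network.

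\subsection{Objective function}

The \emph{activity} of a calendar is the expected number of active nodes at time $0$:
\begin{equation}
\act(\Lambda)=\sum_{v\in V}\act_v(\Lambda),\qquad
\act_v(\Lambda)=\E\Big[1-\prod_{s\in\Lambda}\big(1-g_v(s)\big)\Big].
\label{eq:act}
\end{equation}
If the network starts inactive, the expected number of active nodes $t$ time units later is given by the same formula with the product restricted to $s\le t$. Hence the expected total active time over a horizon $T$, divided by $T$, tends to $\act(\Lambda)$. Activity is thus the long-run form of the objective of~\cite{lou}.

For a given network, let $\OPT$ be the supremum of the activity over all calendars. The \emph{ratio} of $\Lambda$ is
\[
\rho(\Lambda)=\inf\frac{\act(\Lambda)}{\OPT},
\]
where the infimum is over all networks with $\OPT>0$. In each world the bracket in~\eqref{eq:act} is at most $1$ and at most $\sum_{s\in\Lambda}g_v(s)$. Since the intensity is at most $1$,
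\begin{equation}
\OPT\le\sum_{v\in V}\E\min\Big\{1,\int_0^\infty g_v(s)\,ds\Big\}.
\label{eq:opt}
\end{equation}
Averaging over $[0,T]$ gives the same bound for the long-run activity of any fixed sequence with at most $(1+o(1))T$ releases up to time $T$. Guarantees derived from~\eqref{eq:opt} therefore hold against such sequences too.

\section{From Networks to Patterns}
\label{sec:patterns}

A \emph{pattern} is a finite union $F$ of bounded intervals, and $|F|$ denotes its length. Define
\[
\hit_\Lambda(F)=\Pr[\Lambda\cap F\ne\emptyset],\qquad
h(\Lambda)=\inf_{0<|F|\le1}\frac{\hit_\Lambda(F)}{|F|}.
\]
Translating $F$, or adding or removing endpoints, does not change $\hit_\Lambda(F)$. By passing to a subpattern of length $1$ when necessary, we have $\hit_\Lambda(F)\ge h(\Lambda)\min\{1,|F|\}$ for every pattern.

A node with response $\mathbf 1_F$ would have activity $\hit_\Lambda(F)$. One might expect undirected uniform networks to be incapable of such responses. In the usual linear approximation, their total response is $p\,\mathbf 1^{\top}e^{sM}\mathbf 1$ for a symmetric matrix $M$. This is a convex function of $s$, so it has no echoes. The actual process behaves differently.

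\begin{lemma}[Realization of patterns]
\label{lem:real}
Let $F\subset(0,\infty)$ be a finite union of compact intervals of positive length, and let $\varepsilon>0$. There is an undirected uniform network with a nonempty set $H$ of nodes such that
\[
\|r_v-\mathbf 1_F\|_1\le\varepsilon\quad\text{for all }v\in H,
\qquad\text{and}\qquad
\sum_{v\notin H}\|r_v\|_1\le\varepsilon|H|.
\]
\end{lemma}

The norms are those of $L^1(0,\infty)$. The proof is in the appendix.

\begin{theorem}
\label{thm:reduce}
Every calendar $\Lambda$ satisfies
\[
h(\Lambda)\le\rho(\Lambda)\le\frac{e}{e-1}\,h(\Lambda).
\]
Moreover, for every pattern $F$ and every calendar $\Lambda'$ with $\hit_{\Lambda'}(F)>0$,
\begin{equation}
\rho(\Lambda)\le\frac{\hit_\Lambda(F)}{\hit_{\Lambda'}(F)}.
\label{eq:upper}
\end{equation}
Both upper bounds hold even if the ratio is taken over undirected uniform networks only.
\end{theorem}

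\begin{proof}
For the lower bound, let $g$ be a step function with values in $[0,1]$ that vanishes outside $(0,S]$. Cut $(0,S]$ into intervals of length at most $1/M$ on which $g$ is constant. Form a random pattern $F$ by including each interval independently, with probability equal to the value of $g$ on it. Then $|F|$ has mean $\int g$ and variance at most $S/M$.

As $M\to\infty$, the points of $\Lambda\cap(0,S]$ lie in different intervals with probability tending to $1$. When they do, $F$ meets $\Lambda$ with conditional probability $1-\prod_{s\in\Lambda}(1-g(s))$. Therefore
\[
\E\Big[1-\prod_{s\in\Lambda}(1-g(s))\Big]=\lim_{M\to\infty}\E\hit_\Lambda(F)\ge h(\Lambda)\min\Big\{1,\int g\Big\}.
\]
Apply this in each world to $g_v\mathbf 1_{(0,S]}$, let $S\to\infty$, and compare with~\eqref{eq:opt}. This gives $\rho(\Lambda)\ge h(\Lambda)$.

For~\eqref{eq:upper}, we may assume that $F$ is as in Lemma~\ref{lem:real}. Take the network given there. For any calendar $\Gamma$ and any node $v$,
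\[
|\act_v(\Gamma)-\hit_\Gamma(F)|
\le\E\sum_{s\in\Gamma}|g_v(s)-\mathbf 1_F(s)|
\le\int_0^\infty\E|g_v(s)-\mathbf 1_F(s)|\,ds
=\|r_v-\mathbf 1_F\|_1 .
\]
The last step holds because $\mathbf 1_F(s)\in\{0,1\}$ and $g_v(s)\in[0,1]$. In the same way $\act_v(\Gamma)\le\|r_v\|_1$. Hence $\act(\Gamma)/|H|$ is within $2\varepsilon$ of $\hit_\Gamma(F)$. Use this for $\Gamma=\Lambda$ and $\Gamma=\Lambda'$, and let $\varepsilon\to0$.

Finally, take $\Lambda'$ to be the Poisson process of rate $1$. For $|F|\le1$ it has $\hit_{\Lambda'}(F)=1-e^{-|F|}\ge(1-1/e)|F|$. Substituting in~\eqref{eq:upper} gives the remaining bound.
\end{proof}

We will often use~\eqref{eq:upper} as follows. Suppose that $P$ is a periodic set of density at most $1$ and that $F+P$ covers a fraction $c$ of the line. A random shift of $-P$ hits $F$ with probability $c$, so
\begin{equation}
\rho(\Lambda)\le\hit_\Lambda(F)/c.
\label{eq:cover}
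\end{equation}

\begin{example}
\label{ex:comb}
Let $F=\{0,\dots,N-1\}+[0,1/N)$, which consists of $N$ short echoes one period apart. The even calendar hits $F$ with probability $1/N$. Now make $N$ releases within one period and none in the next $N-1$, so that $P=\{0,\frac1N,\dots,\frac{N-1}N\}+N\Z$. Then $F+P=\R$. Since $N$ is arbitrary, the even calendar has ratio $0$.
\end{example}

Choosing the gaps at random from a discrete set does not help.

\begin{corollary}
If the gaps between consecutive points of $\Lambda$ almost surely lie in a fixed countable set, then $\rho(\Lambda)=0$.
\end{corollary}

\begin{proof}
By stationarity, almost surely every point of $\Lambda$ has a successor. Given $\varepsilon>0$, choose a finite set $S$ of gaps such that the points followed by a gap outside $S$ have intensity at most $\varepsilon$. The group generated by $S$ is isomorphic to some $\Z^d$. For a large box $B$ in this group, the set $\partial B=\{b\in B:b+S\not\subseteq B\}$ contains at most an $\varepsilon$ fraction of $B$.

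Let $F=B+[0,w)$, with $w$ so small that these intervals are disjoint and $|F|\le1$. If $\Lambda$ meets $F$, then its largest point in $F$ either lies in $\partial B+[0,w)$ or is followed by a gap outside $S$. So $\hit_\Lambda(F)\le2\varepsilon|F|$, and $h(\Lambda)=0$.
\end{proof}

\section{Optimal Calendars}

We consider two ways to require that a calendar be nearly even. In both, the benchmark $\OPT$ remains unrestricted.

\subsection{Releases near fixed dates}
\label{sec:dates}

For $0<\delta\le1$, call $\Lambda$ \emph{$\delta$-punctual} if almost surely $\Lambda\subseteq u+\Z+[0,\delta]$ for some $u$. Every calendar is $1$-punctual. The \emph{jittered calendar} is
\[
\Lambda_\delta=\{U+n+\delta U_n:n\in\Z\},
\]
where $U$ and all the $U_n$ are independent and uniform on $[0,1]$.

\begin{theorem}
\label{thm:punctual}
The largest ratio of a $\delta$-punctual calendar is $\delta(1-e^{-1/\delta})$, and $\Lambda_\delta$ attains it. In particular, the largest ratio of any calendar is $1-1/e$. It is attained by releasing at an independent uniform time in each period.
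\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $|F|\le1$. Given $U=u$, the points of $\Lambda_\delta$ fall in $F$ independently, with probabilities that sum to
\[
m(u)=\delta^{-1}\,|F\cap(u+\Z+[0,\delta))|.
\]
So $F$ is hit with conditional probability at least $1-e^{-m(u)}$. We have $0\le m(u)\le1/\delta$ and $\int_0^1m(u)\,du=|F|$. By concavity, $1-e^{-m}\ge m\,\delta(1-e^{-1/\delta})$ on $[0,1/\delta]$. Hence $h(\Lambda_\delta)\ge\delta(1-e^{-1/\delta})$, and Theorem~\ref{thm:reduce} applies.

\emph{Upper bound.} Let $\Lambda$ be $\delta$-punctual. We build a pattern that tiles the line along a lattice $\alpha\Z$, but that contains the points of $\Lambda$ almost independently of one another.

Only countably many numbers occur with positive probability as a difference of two points of $\Lambda$. Indeed, writing $\Lambda^{(n)}=\Lambda\cap[-n,n]$, every such number is an atom of one of the finite measures
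\[
B\longmapsto\E\Big[2^{-\#\Lambda^{(n)}}\;\#\{(x,y)\in\Lambda^{(n)}\times\Lambda^{(n)}:x-y\in B\}\Big].
\]
So there are irrational $\alpha>1$, arbitrarily close to $1$, for which the points of $\Lambda$ are almost surely distinct modulo $\alpha$. Fix such an $\alpha$ and a width $w\in(0,1)$. Let
\[
C=\{0,\dots,N-1\}+[0,w),\qquad K=\#(\Lambda\cap C),\qquad d=\min\{1,\delta+w\}.
\]
Then $\E K\le Nw$. By punctuality, the shifts $t\in[0,1)$ for which $\Lambda+t$ meets $C$ have measure at most $d$. By stationarity, $\Pr[K>0]\le d$.

An irrational rotation equidistributes uniformly in its starting point. Thus $\#((x+\alpha\Z)\cap C)/(Nw)\to1/\alpha$ as $N\to\infty$, uniformly in $x$. Take $N$ so large that every one of these counts is at least $Nw/\alpha^2>1$, and put $\pi=\alpha^2/(Nw)$.

Cut $[0,\alpha)$ into finitely many short intervals $I$, on each of which the set $\{j\in\Z:x+j\alpha\in C\}$ does not depend on $x$. For each $I$, choose one of its translates $I+j\alpha\subseteq C$, uniformly and independently. Let $F$ be the union of the chosen translates. Then $F+\alpha\Z=\R$ for every outcome, so~\eqref{eq:cover} gives $\rho(\Lambda)\le\E\hit_\Lambda(F)$.

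Each point of $C$ lies in $F$ with probability at most $\pi$. These events are independent for points whose residues modulo $\alpha$ lie in different intervals $I$. As the intervals shrink, this holds for the points of $\Lambda\cap C$ with probability tending to $1$. Therefore
\[
\rho(\Lambda)\le\E\big[1-(1-\pi)^K\big]\le d\,\big(1-(1-\pi)^{Nw/d}\big).
\]
The second step is Jensen's inequality conditional on $K>0$, together with the fact that $x(1-e^{-c/x})$ increases with $x$ for every $c>0$. As $N\to\infty$, the right side tends to $d(1-e^{-\alpha^2/d})$. Now let $\alpha\to1$ and $w\to0$.
\end{proof}

\subsection{Nearly equal gaps}
\label{sec:gaps}

Call $\Lambda$ \emph{$\delta$-steady} if every gap between consecutive points lies in $[1-\delta,1+\delta]$. The jittered calendar $\Lambda_\delta$ is $\delta$-steady, but its ratio is less than $\delta$. A steady calendar can do much better by letting its deviations accumulate.

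\para{The two-tempo calendar}
Let $\eta=\delta^{1/6}$ and draw $D$ uniformly from $[(1-\eta)\delta,\delta]$. Choose the period $1-D$ with probability $(1-D)/2$ and the period $1+D$ with probability $(1+D)/2$. Release at multiples of the chosen period, with a uniformly random shift. This calendar is $\delta$-steady and has intensity $1$.

It can be implemented with an average gap of $1$ in every run. In the $n$th cycle, draw a fresh $D$ and use $n$ gaps of length $1-D$ followed by $n$ gaps of length $1+D$. On a bounded window around a uniform time in $[0,T]$, this sequence converges in total variation to the two-tempo calendar as $T\to\infty$. So its long-run activity is at least as large.

\begin{theorem}
\label{thm:steady}
As $\delta\to0$, every $\delta$-steady calendar has ratio at most $(1+O(\sqrt\delta))\sqrt{2\delta}$, and the two-tempo calendar has ratio at least $(1-O(\delta^{1/6}))\sqrt{2\delta}$.
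\end{theorem}

The lower bound says that a pattern cannot resonate strongly with both tempos. Its proof uses a counting estimate.

\begin{lemma}
\label{lem:count}
Let $X$ be uniform on $[d,d+\ell]$ with $d,\ell>0$. For every measurable $B\subseteq\R$ and every $J\ge1$,
\[
\E\,\#\{j\in\Z:|j|\ge J,\ jX\in B\}\le|B|\Big(\frac1d+\frac1{J\ell}\Big).
\]
\end{lemma}

\begin{proof}
At a point $y>0$, the densities of the variables $jX$ with $j\ge J$ add up to $\sum1/(j\ell)$, where the sum is over the integers $j\ge J$ in $[y/(d+\ell),y/d]$. The first term is at most $1/(J\ell)$. By comparison with an integral, the other terms total at most $\ell^{-1}\ln(1+\ell/d)\le1/d$. The case $y<0$ is symmetric. Integrate over $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steady}]
\emph{Upper bound.} Let $J=\lfloor(2\delta)^{-1/2}\rfloor\ge2$, so that $\delta\le1/(2J^2)$. Put
\[
w_j=\frac{J-|j|}{2J^2},\qquad F=\bigcup_{|j|<J}[\,j-w_j,\;j+w_j\,].
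\]
Then $|F|=1$. Suppose that a $\delta$-steady calendar $\Lambda$ has a point in the interval around $j$. Moving $|j|$ points of $\Lambda$ toward the origin, we reach a point within $w_j+|j|\delta\le w_0$ of $0$. Hence $\hit_\Lambda(F)\le2w_0=1/J$.

Let $P$ consist of the points $aJ+(2b+e_a)w_0$, where $a\in\Z$, $0\le b\le J-2$, and $e_a\in\{0,1\}$ is the parity of $a$. It is periodic with density $1-1/J$. We claim that the translates of $F$ along $P$ have disjoint interiors.

Attach the $j$th interval of the translate indexed by $(a,b)$ to the integer $aJ+j$. An interval attached to $n$ lies in $n+[-w_0,(2J-2)w_0]$, which has length less than $1$. So intervals attached to different integers are disjoint. For $0\le j<J$, the intervals attached to $aJ+j$ come from index $a$, with half-width $w_j$, and from index $a+1$, with half-width $w_0-w_j$ (the latter are absent if $j=0$). Their centers alternate at spacing $w_0$. This proves the claim.

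Thus $F+P$ covers a fraction $1-1/J$ of the line, and~\eqref{eq:cover} gives $\rho(\Lambda)\le1/(J-1)$.

\emph{Lower bound.} Let $\Lambda$ be the two-tempo calendar and let $F$ be a pattern of length $\mu\in(0,1]$. For a period $\tau$, let $L(\tau)$ be the length of the image of $F$ in $\R/\tau\Z$. A random shift of $\tau\Z$ hits $F$ with probability $L(\tau)/\tau$. Therefore
\[
\hit_\Lambda(F)=\frac{a+b}2,\qquad\text{where } a=\E L(1-D),\quad b=\E L(1+D).
\]
Fix a value $\alpha$ in the range of $1-D$ with $L(\alpha)\le a$, and let $\beta=1+D$ be random. For $x\in F$, let $m(x)=\#\{j\in\Z:x+j\beta\in F\}$. Then $L(\beta)=\int_Fdx/m(x)$, so Jensen's inequality gives
\begin{equation}
b\ge\int_F\frac{dx}{\E m(x)}.
\label{eq:jensen}
\end{equation}
We bound $\E m(x)$ by splitting the indices $j$ into three ranges.
\begin{itemize}
\item The indices with $|j|<\eta^{-2}$ contribute $O(\eta^{-2})$.
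\item Let $\eta^{-2}\le|j|\le1/(5\delta)$. The variable $X=\beta-\alpha$ is uniform on an interval of length $\eta\delta$ inside $[2(1-\eta)\delta,2\delta]$, so $|jX|\le2/5<\alpha/2$. If $x+j\beta\in F$, then $jX$ lies in
\[
B=(F-x+\alpha\Z)\cap(-\alpha/2,\alpha/2),
\]
and $|B|=L(\alpha)\le a$. By Lemma~\ref{lem:count}, these indices contribute at most
\[
a\Big(\frac1{2(1-\eta)\delta}+\frac\eta\delta\Big)=(1+O(\eta))\frac a{2\delta}.
\]
\item For $|j|>1/(5\delta)$, apply Lemma~\ref{lem:count} with $X=\beta$ and $B=F-x$. These indices contribute at most $1+5/\eta$.
\end{itemize}
Substituting in~\eqref{eq:jensen},
\[
\mu\le(1+O(\eta))\frac{ab}{2\delta}+O(\eta^{-2})\,b .
\]
Write $\hit_\Lambda(F)=c\mu$. Then $ab\le c^2\mu^2\le c^2\mu$ and $b\le2c\mu$, so
\[
1\le(1+O(\eta))\frac{c^2}{2\delta}+O(\eta^{-2})\,c .
\]
If $c\le\sqrt{2\delta}=\sqrt2\,\eta^3$, the last term is $O(\eta)$. In every case, then, $c\ge(1-O(\eta))\sqrt{2\delta}$. The implied constants do not depend on $F$, so this bounds $h(\Lambda)$, and Theorem~\ref{thm:reduce} completes the proof.
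\end{proof}

The dependence between gaps cannot be dropped.

\begin{theorem}
A $\delta$-steady stationary renewal calendar, that is, one with independent and identically distributed gaps, has ratio $O(\delta^{2/3})$.
\end{theorem}

\begin{proof}
Let $\tau\ge1$ be the mean gap. Scale the sets $F$ and $P$ of Example~\ref{ex:comb} by $\tau$. We still have $F+P=\R$, so $\rho(\Lambda)\le\hit_\Lambda(F)$.

For $x\in\Lambda$, let $M_x$ be the largest absolute difference, over $j<N$, between $j\tau$ and the sum of the $j$ gaps that follow $x$. Each gap has variance at most $\delta^2$. By Doob's inequality, the mean of $M_x$ for a typical point $x$ is at most $2\delta\sqrt N$. If $\Lambda$ has a point in $j\tau+[0,\tau/N)$, then the point $x$ that lies $j$ places before it is within $M_x$ of $[0,\tau/N)$. The expected number of points $x$ with this property is at most $\tau^{-1}(\tau/N+4\delta\sqrt N)$. Take $N=\lceil\delta^{-2/3}\rceil$.
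\end{proof}

\section{When Even Spacing Is Safe}
\label{sec:safe}

The networks of Lemma~\ref{lem:real} have large deactivation rates and a small release probability. Both features are necessary for even spacing to fail badly.

\begin{theorem}
Suppose that $\gamma_{-,v}\le\gamma$ and $p_v\ge p$ for all nodes $v$, where $\gamma>0$ and $0\le p\le1$. Then the even calendar has activity at least
\[
\max\Big\{\frac{1-e^{-\gamma}}{\gamma},\ \frac{\sqrt p}{\sqrt p+\sqrt{1-p}}\Big\}\cdot\OPT .
\]
\end{theorem}

\begin{proof}
\emph{First bound.} Let $\Lambda$ be any calendar and let $U$ be an independent uniform phase. Move each release of lag $s>0$, with its marks, to the least lag $s'\ge s$ in $U+\Z$.

Suppose that $v$ is active under $\Lambda$. Let $s$ be the least lag at which a release marks a node of $Y^v_s$, and let $x$ be the first such node in a fixed order. Finding $s$ and $x$ reveals nothing about $U$ or about the world before time $-s$. So $s'-s$ is uniform on $[0,1]$, and the clock of $x$ is silent between times $-s'$ and $-s$ with conditional probability at least $\int_0^1e^{-\gamma u}du=(1-e^{-\gamma})/\gamma$. In that case $v$ is still active after the move.

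After the move, there are $M_n$ releases at lag $U+n$. These counts are independent of the world, and $\E[M_n\mid U]\le1$. Given $U$ and the world, Jensen's inequality yields
\[
\E\prod_{n\ge0}\big(1-g_v(U+n)\big)^{M_n}\ge\prod_{n\ge0}\big(1-g_v(U+n)\big).
\]
So $v$ is at least as likely to be active under the even calendar as after the move. Sum over $v$ and take the supremum over $\Lambda$.

\emph{Second bound.} Assume $p>0$, and put $q=1-p$ and $c=\sqrt p/(\sqrt p+\sqrt q)$. Fix $v$ and a world. Let $\zeta$ be the first lag at which $Y^v_s$ is empty, and let $N=\lceil\zeta\rceil$. Then $g_v\ge p$ on $(0,\zeta)$ and $g_v=0$ beyond $\zeta$. If $\zeta=\infty$, the even calendar activates $v$ almost surely.

If $N\le1/c$, it activates $v$ with probability at least
\[
\E\max_{0\le n<N}g_v(U+n)\ge\frac1N\int g_v\ge c\int g_v .
\]
Otherwise $n=N-1$ exceeds $1/c-1=\sqrt{q/p}$, and at least $n$ releases have lags in $(0,\zeta)$. The probability is then at least $1-q^n\ge np/(q+np)\ge c$, by Bernoulli's inequality. Comparing with~\eqref{eq:opt} finishes the proof.
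\end{proof}

\section{Conclusions}
\label{sec:concl}

We studied the timing of releases in the CNP model. Even spacing has no worst-case guarantee. One independent uniform release per period obtains $1-1/e$ of the optimal long-run active time on every network, and no calendar chosen without knowledge of the network guarantees more. Keeping releases in windows of length $\delta$ lowers the best guarantee to $\delta(1-e^{-1/\delta})$. Keeping gaps within $\delta$ of the period lowers it only to about $\sqrt{2\delta}$.

These are worst-case statements. The networks that show their tightness are very large and have widely separated rates, and we do not claim that real networks resonate as strongly. Section~\ref{sec:safe} bounds the loss of even spacing in terms of the largest deactivation rate and the smallest release probability. We do not know the exact dependence on either parameter.

\appendix
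\section*{Appendix: Proof of Lemma~\ref{lem:real}}

We first build a tree whose root has the desired response. We then replace the root by a large clique that behaves as a single node.

\para{Step 1: A smooth approximation}
Write $F=\bigcup_i[a_i,b_i]$ with $0<a_i<b_i$. For $s>0$, let
\[
\varphi_i(s)=c_i\,s\,e^{-\kappa_is},\qquad
\kappa_i=\frac{\ln(b_i/a_i)}{b_i-a_i},\qquad c_i=\frac{e^{\kappa_ia_i}}{a_i}.
\]
This function is strictly log-concave and equals $1$ at $a_i$ and $b_i$. So it is greater than $1$ on $(a_i,b_i)$ and less than $1$ outside $[a_i,b_i]$. For an integer $m\ge1$, put $K=\sum_i\varphi_i^m$, with $K(s)=0$ for $s\le0$. As $m\to\infty$, the function $K/(1+K)$ tends to $\mathbf 1_F$ almost everywhere. It is dominated by the integrable function $\sum_i\min\{1,\varphi_i\}$, so it converges in $L^1$.

\para{Step 2: The tree}
The tree has further parameters $R,\beta,p,\theta$. Its root $o$ has deactivation rate $R$. For each $i$, the root has $\lfloor B_i/\theta\rfloor$ children of type $i$ and level $0$, where
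\[
B_i=\frac{R\,m!\,c_i^m}{p\,\beta^m}.
\]
A node of type $i$ and level $j<m$ has $\lfloor\beta/\theta\rfloor$ children of type $i$ and level $j+1$. Nodes of type $i$ have deactivation rate $m\kappa_i$. Every edge has rate $\theta$ in both directions. Every node has release probability $p$, except that for now we allow the root any value $p_o\in[0,1]$.

Since the tree is undirected, $Y^o_s$ is the CNP process started from $\{o\}$. We let $\theta\to0$ and compare it with the following branching process. The root lives for time $X/R$, where $X$ is exponential with mean $1$, and has children of type $i$ and level $0$ at rate $B_i$. Individuals of type $i$ die at rate $m\kappa_i$. Those of level less than $m$ have children of the next level at rate $\beta$.

This branching process has finitely many individuals and finite total lifetime, almost surely. As $\theta\to0$, the total rate from each tree node to its children converges to the birth rate above. The probability that some individual picks the same child twice, or uses the edge to its parent, tends to $0$. So the two processes can be coupled to agree with probability tending to $1$, and $r_o$ converges pointwise to the corresponding response of the branching process.

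The convergence also holds in $L^1$. Let $\gamma_0$ be the least deactivation rate, let $B=\max\{\beta,\sum_iB_i\}$, and let $\xi=\min\{1,\gamma_0/(4B)\}$. Give a node at depth $j$ the weight $\xi^j$. If $\theta\le\xi\gamma_0/4$, an active node of weight $w$ adds weight at rate at most $w(B\xi+\theta/\xi)\le w\gamma_0/2$, and removes weight at rate at least $w\gamma_0$. Hence
\[
r_o(s)\le\Pr[Y^o_s\ne\emptyset]\le\xi^{-(m+1)}e^{-\gamma_0s/2}
\]
for all small $\theta$, and dominated convergence applies. Since $r_o$ is affine in $p_o$, the convergence is uniform in $p_o$.

\para{Step 3: The response of the root}
Let $Z_i(s)$ be the number of living members at time $s$ in the family of a level-$0$ individual of type $i$ born at time $0$. Solving the linear equations for the mean level sizes gives
\[
\E Z_i(s)=e^{-m\kappa_is}\sum_{j=0}^m\frac{(\beta s)^j}{j!}.
\]
Put $G(s)=\sum_iB_i\,\E[1-(1-p)^{Z_i(s)}]$, with $G(s)=0$ for $s<0$. Given $X$, the families are born according to Poisson processes and evolve independently. So for $p_o=0$, the response of the branching process is
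\[
\psi(s)=1-\E\exp\Big(-\int_0^{X/R}G(s-t)\,dt\Big).
\]
Any other value of $p_o$ changes it by at most $e^{-Rs}$, and so by at most $1/R$ in $L^1$.

We have $K(s)/(1+K(s))=1-\E e^{-XK(s)}$, and $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$. Therefore
\begin{equation}
\Big\|\psi-\frac K{1+K}\Big\|_1\le\Big\|\frac GR-K\Big\|_1+\E\int_0^X\big\|K(\cdot-y/R)-K\big\|_1\,dy .
\label{eq:psi}
\end{equation}
The last term tends to $0$ as $R\to\infty$, by continuity of translation in $L^1$. Next, $(1-(1-p)^Z)/p$ is at most $Z$ and tends to $Z$ as $p\to0$. So as $p\to0$, the function $G/R$ converges in $L^1$ to $\sum_im!\,c_i^m\beta^{-m}\,\E Z_i$. As $\beta\to\infty$, only the terms with $j=m$ survive, and this sum converges in $L^1$ to $K$.

Choose $m$, $R$ and $\beta$ large, in that order, then $p$ small, and then $\theta$ small. By Steps 1 and 2 and by~\eqref{eq:psi}, we obtain a tree with
\[
\|r_o-\mathbf 1_F\|_1\le\varepsilon/2\qquad\text{for every }p_o\in[0,1].
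\]
Fix this tree. It is finite and its deactivation rates are positive. So its expected total active time $C$, starting with all nodes active, is finite. By monotonicity $\sum_{v\ne o}\|r_v\|_1\le C$ for every $p_o$. Fix an integer $W\ge\max\{2,(C+1)/\varepsilon\}$ and set $p_o=1-(1-p)^W$.

\para{Step 4: Replacing the root by a clique}
Replace $o$ by a clique $H$ of $W$ nodes, one of which inherits the edges of $o$. Each clique node has release probability $p$ and deactivation rate $Q$. Each clique edge has rate $zQ$ in both directions. The new network is undirected and uniform. We will let $z\to\infty$, and implied constants may depend on the tree and on $W$.

When $j$ clique nodes are active, the clique's own clocks raise $j$ at rate $zQj(W-j)$ and lower it at rate $Qj$. Call the clique \emph{mixed} when $0<j<W$. Consider first a modified process in which all other clocks are paused while the clique is mixed. In a mixed state, jumps occur at rate at least $zQ$, and each is upward with probability at least $z/(z+1)$. So a mixed period has mean length $O(1/(zQ))$, and it ends at $j=W$ with probability $1-O(1/z)$.

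Let $\chi(z)\in(0,1)$ be the probability that a mixed period starting at $j=W-1$ ends at $j=0$. It does not depend on $Q$. Set
\[
Q=\frac R{W\chi(z)}\ge\frac RW .
\]
Mixed periods begin at rate $QW$ from $j=W$, at a bounded rate from $j=0$, and possibly once at the release. Hence for every fixed $S$, the expected mixed time in $[0,S]$ is $O((S+1)/z)$. The paused clocks have bounded total rate. So the modified process and the true process can be coupled to agree on $[0,S]$ with probability tending to $1$.

Now cut the mixed periods out of the modified process. What remains is the CNP process on the tree, with the full clique playing the role of the active root. The root deactivates at rate $QW\chi(z)=R$, and the release marks it with probability $p_o$. The only difference is that each activation of the root fails with probability $O(1/z)$. The tree's clocks ring finitely often in $[0,S]$, and the time cut out tends to $0$ in probability. It follows that, in $L^1(0,S)$, the response of each clique node converges to $r_o$, and the response of every other node converges to its response in the tree.

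It remains to control the tails. Starting with all nodes active, the tree becomes inactive by time $1$ with some probability $c>0$. By the same coupling, for large $z$ the new network becomes inactive by time $2$ with probability at least $c/2$. By monotonicity this holds from every initial state. So all responses are at most $(1-c/2)^{\lfloor s/2\rfloor}$, uniformly in large $z$, and the convergence holds in $L^1(0,\infty)$.

For large $z$ we therefore have $\|r_v-\mathbf 1_F\|_1\le\varepsilon$ for all $v\in H$, and $\sum_{v\notin H}\|r_v\|_1\le C+1\le\varepsilon W$. \qed

\end{document}
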